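\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\taub}{\bm{\tau}}
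\newcommand{\Deltab}{\bm{\Delta}}
\newcommand{\ala}{\bm{\alpha}_{\mathbf a}}

\title{A short proof of minimal sufficiency\\ in regression with mixed predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regressions often have both continuous and binary predictors. Bura, Forzani, Garc\'ia Arancibia, Llop and Tomassi identified the minimal sufficient reduction of such predictors under a normal--Ising inverse model, by appeal to a general theorem on exponential families. In this paper we prove their result directly from the definition of a sufficient reduction. Bayes' formula and the monotonicity of the logarithm show that the reduction is a one-to-one function of a single conditional mean, and every sufficient reduction preserves that mean. No factorization theorem or criterion for minimality is needed. The proof applies to any exponential family, and it shows that a reduction which preserves this one conditional mean is already sufficient.
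\end{abstract}

\section{Introduction}\label{sec:intro}

Continuous measurements and binary indicators are routinely recorded on the same subjects, and a regression on both is easier to fit and to plot once they have been condensed into a few summaries. Joint models for such data go back to \citet{OlkinTate}. \citet{Cook07} proposed to derive the summaries from a model for the predictors given the response. This was done for normal predictors by \citet{CookForzani}, for conditionally independent exponential family predictors by \citet{CookLi}, and for multivariate exponential families by \citet{BDF}. The mixed case is due to \citet{Mixed}, whose main theorem (their Theorem~1) gives the minimal sufficient reduction. They write their model as an exponential family and take both sufficiency and minimality from \citet[Thm~1]{BDF}.

The standard proofs of results of this type treat the response as a parameter and work with likelihood ratios. The most familiar one is a brief calculation followed by the criterion of \citet{LS}, which does the real work. As commonly quoted, that criterion is false without regularity conditions; see \citet{CP}, who give valid versions, including one for exponential families. The shortest rigorous route we know starts from the necessity half of the factorization theorem, by which likelihood ratios are functions of every sufficient statistic \citep{HS,Bahadur}. It then solves for the natural statistic from finitely many of these ratios [see \citet[Sec.~1.6]{LC}, \citet[Secs.~2.3, 2.5]{Dudley}]. \citet[Thm~1]{LLC} carry the first step over to regression.

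In this paper we give a simpler proof for the regression
\begin{equation}\label{reg}
Y\mid \Z,\qquad \Z=(\X^T,\Hb^T)^T\in\real^p\times\{0,1\}^q .
\end{equation}
A \emph{reduction} is a measurable function $\Sbf=\Sbf(\Z)$ with values in any measurable space. It is
\begin{itemize}
\item[(i)] \emph{sufficient} if $Y\mid\Z$ and $Y\mid\Sbf$ have the same distribution; that is, $\E(\phi(Y)\mid\Z)=\E(\phi(Y)\mid\Sbf)$ almost surely (a.s.) for each integrable $\phi(Y)$;
\item[(ii)] \emph{minimal sufficient} if, in addition, it is a.s.\ equal to a measurable function of any given sufficient reduction.
\end{itemize}

Our approach is to use (i) for just one vector-valued function of the response, the centered natural parameter $\ub_Y$ expressed in a basis of its span. Let $\R$ be the reduction of \citet{Mixed}. Bayes' formula gives $\E(\ub_Y\mid\Z)=\mb(\R)$ for an explicit map $\mb$, and a one-line identity shows that $\mb$ is one-to-one. Hence
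\begin{equation}\label{key}
\R=\mb^{-1}\bigl(\E(\ub_Y\mid\Sbf)\bigr)\qquad\text{for every sufficient }\Sbf .
\end{equation}

The ingredients are classical. Defining sufficiency through the posterior distribution goes back to \citet{Kolmogorov}, and \citet{ZengBura} give a recent account of the fact that the conditional law of $Y$ generates the minimal sufficient $\sigma$-field. \citet{AdragniCook} use Bayes' formula to obtain forward means from inverse models. The mean map of an exponential family is well known to be one-to-one \citep{BN,Brown}, and the identity by which we verify this is the usual expression for the divergence of \citet{Jeffreys}. Posterior means also serve as substitutes for sufficient statistics in approximate Bayesian computation \citep{FP,Jiang}. What we contribute is the use of these facts, through \eqref{key}, in place of the theory of minimal sufficient statistics.

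Section~\ref{sec:model} recalls the model. Section~\ref{sec:red} states the theorem and its corollaries, and Section~\ref{sec:disc} comments on what the proof saves. The proofs are in Appendix~A.

\section{The Model}\label{sec:model}

We keep the notation of \citet{Mixed}. The operator $\vecc$ stacks the columns of a matrix, and $\vech$ stacks those of its lower triangle, diagonal included. For a symmetric $p\times p$ matrix $\mathbf G$, the duplication matrix $\mathbf D_p$ satisfies $\vecc(\mathbf G)=\mathbf D_p\vech(\mathbf G)$. For a symmetric $q\times q$ matrix $\mathbf G$, the matrices $\Lb_q$ and $\J_q$ select from $\vech(\mathbf G)$ the diagonal and the off-diagonal entries, respectively. The response has distribution $P_Y$ on its sample space $\mathcal Y$. It enters the model through a known measurable function $\f_y\in\real^r$, centered so that $\E(\f_Y)=\mathbf 0$.

\subsection{The distribution of $\X\mid(\Hb,Y)$}

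The continuous predictors follow the normal linear model
\begin{equation}\label{normal}
\X\mid \Hb,Y\sim N\bigl(\bm\mu_{\X}+\A\f_Y+\betab(\Hb-\bm\mu_{\Hb}),\,\Deltab\bigr),
\end{equation}
where $\bm\mu_{\X}=\E(\X)$, $\bm\mu_{\Hb}=\E(\Hb)$, $\A$ is $p\times r$, $\betab$ is $p\times q$, and $\Deltab$ is positive definite.

\subsection{The distribution of $\Hb\mid Y$}

The binary predictors follow the Ising model with covariates of \citet{Cheng},
\begin{equation}\label{ising}
P(\Hb\mid Y=y)\propto\exp\bigl\{\vech^T(\Hb\Hb^T)(\taub_0+\taub\f_y)\bigr\},
\end{equation}
where $\taub_0$ has length $q(q+1)/2$ and $\taub$ is $q(q+1)/2\times r$. Together, \eqref{normal} and \eqref{ising} define a density $f(\z\mid y)$ for $\Z\mid Y=y$ with respect to the product $\lambda$ of Lebesgue measure and counting measure.

\section{Sufficient Reductions}\label{sec:red}

This density has the exponential family form
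\begin{equation}\label{expfam}
f(\z\mid y)=h(\z)\exp\bigl(\T^T(\z)\etab_y-\psi(\etab_y)\bigr),
\end{equation}
which is Eqn.~(9) of \citet{Mixed}. Here $h$ is a positive constant and
\begin{equation}\label{Ta}
\T(\Z)=\begin{pmatrix}\X\\ \Hb\\ -\frac12\mathbf D_p^T\mathbf D_p\vech(\X\X^T)\\ \vecc(\X\Hb^T)\\ \J_q\vech(\Hb\Hb^T)\end{pmatrix},
\quad
\etab_y-\E(\etab_Y)=\mathbf a\f_y,
\quad
\mathbf a=\begin{pmatrix}\Deltab^{-1}\A\\ \Lb_q\taub-\betab^T\Deltab^{-1}\A\\ \mathbf 0\\ \mathbf 0\\ \J_q\taub\end{pmatrix}.
\end{equation}
For completeness, Appendix~A includes a short derivation.

The span of the random vector $\etab_Y-\E(\etab_Y)$, written $\spn\{\etab_Y-\E(\etab_Y),\,Y\in\mathcal Y\}$, is the smallest subspace that contains it with probability one. This is the ordinary span over $y\in\mathcal Y$ once a null set of responses is discarded. Nothing needs to be discarded if each value of $\f_Y$ has positive probability, as for a categorical or sliced response, or if $\mathcal Y$ is the support of $Y$ and $\f_y$ is continuous on it. In general null sets must be ignored, because the regression \eqref{reg} does not see them: if $Y$ is uniform on $(0,1)$ and $X\mid Y\sim N(I(Y=1/2),1)$, then $X$ and $Y$ are independent. Corollary~\ref{cor:param} covers the other reading of the theorem, in which $y$ is a parameter and every value counts.

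\begin{theorem}[{\citealp[Thm~1]{Mixed}}]\label{main}
Let $\Z\mid Y$ have density \eqref{expfam}, and let the $d$ columns of $\ala$ be a basis for $\spn\{\etab_Y-\E(\etab_Y),\,Y\in\mathcal Y\}$. Then
\begin{equation}\label{R}
\R=\R(\Z)=\ala^T\bigl(\T(\Z)-\E(\T(\Z))\bigr)
\end{equation}
is a minimal sufficient reduction for the regression of $Y$ on $\Z$.
\end{theorem}

The proof in Appendix~A works with any constant vector in place of $\E(\T(\Z))$, and it does not use \eqref{Ta}. It is therefore valid for every family of the form \eqref{expfam}, with any $h\ge0$ and any $\sigma$-finite $\lambda$, provided $\E(\etab_Y)$ exists. Using \eqref{Ta} gives the explicit reduction that \citet{Mixed} call optimal.

\begin{corollary}\label{cor:opt}
In the model \eqref{normal}--\eqref{ising}, suppose that no nontrivial linear combination of the entries of $\f_Y$ vanishes a.s. Put
\[
\mathbf t(\Z)=\begin{pmatrix}\X\\ \Hb\\ \J_q\vech(\Hb\Hb^T)\end{pmatrix},\qquad
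\mathbf b=\begin{pmatrix}\Deltab^{-1}\A\\ \Lb_q\taub-\betab^T\Deltab^{-1}\A\\ \J_q\taub\end{pmatrix},
\]
and let $\bm\alpha_{\mathbf b}$ be a basis for $\spn(\mathbf b)$. Then $\bm\alpha_{\mathbf b}^T(\mathbf t(\Z)-\E(\mathbf t(\Z)))$ is a minimal sufficient reduction.
\end{corollary}

The cases $q=0$ and $p=0$ are their reductions for continuous and for binary predictors. Since our proof of minimality uses only one conditional mean, it also gives the following stronger statement.

\begin{corollary}\label{cor:mean}
In the model \eqref{normal}--\eqref{ising}, the following are equivalent for any reduction $\Sbf$:
\begin{itemize}
\item[(a)] $\Sbf$ is sufficient;
\item[(b)] $\E(\f_Y\mid\Z)=\E(\f_Y\mid\Sbf)$ a.s.;
\item[(c)] $\R$ is a.s.\ equal to a measurable function of $\Sbf$.
\end{itemize}
\end{corollary}

For example, when $\f_y=y-\E(Y)$, a reduction that retains the regression function $\E(Y\mid\Z)$ retains the whole conditional distribution of $Y$.

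Finally, let $P_y$ be the distribution with density $f(\cdot\mid y)$. Recall that $\Sbf$ is a \emph{sufficient statistic} for $\{P_y\}$ if, for each measurable set $B$, one function of $\Sbf$ is a version of $P_y(B\mid\Sbf)$ for all $y$. Minimality is defined as in (ii), with equality a.s.\ under every $P_y$.

\begin{corollary}\label{cor:param}
Let $\ala$ be a basis for the span of all the vectors $\etab_y-\E(\etab_Y)$, $y\in\mathcal Y$, with no value of $y$ discarded. Then \eqref{R} is a minimal sufficient statistic for $\{P_y: y\in\mathcal Y\}$.
\end{corollary}

Table~\ref{tab} compares the proof of Theorem~\ref{main} with the likelihood ratio proof described in Section~\ref{sec:intro}.

\begin{table}[ht]
\caption{Steps in the two proofs of Theorem~\ref{main}.}\label{tab}
\centering\small
\begin{tabular}{p{2.6cm}p{6.3cm}p{4.6cm}}
\toprule
 & Likelihood ratios & Conditional mean\\
\midrule
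Sufficiency of $\R$ & Factorization theorem, then passage from $\Z\mid Y$ to $Y\mid\Z$ & Bayes' formula\\[4pt]
Use of a sufficient $\Sbf$ & Find one null set of responses outside which $\Sbf$ is a sufficient statistic; prove that the likelihood ratios are functions of $\Sbf$ & Definition (i), applied to $\ub_Y$\\[4pt]
Recovery of $\R$ & Choose $d+1$ affinely independent parameters outside that null set; solve a linear system & Invert $\mb$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The saving lies in the middle row of Table~\ref{tab}. A sufficient reduction is defined through conditional expectations, whereas a likelihood ratio compares densities at fixed values of the response, which may have probability zero. Passing from the first to the second is the substance of the standard proof. The vector $\E(\ub_Y\mid\Z)$ is already a conditional expectation, so that passage disappears. All that remains is to check that this vector determines $\R$.

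The argument asks nothing of the response beyond the first moment that appears in the statement. In particular, it does not require the natural parameters to fill an open set, as the usual proof through completeness does. That condition fails for categorical responses when $d\ge1$. Our subject has been the identification of the reduction, and we have not revisited the results of \citet{Mixed} on estimation and testing.

\section*{Appendix A. Proofs and Derivations for Section~\ref{sec:red}}

\subsection*{Derivation of Eqns.~\eqref{expfam} and \eqref{Ta}}

Expand the exponent of the normal density in powers of $\f_y$ and add the exponent in \eqref{ising}. This gives
\[
\log f(\Z\mid y)=Q(\Z)+\f_y^T\bigl\{\A^T\Deltab^{-1}(\X-\betab\Hb)+\taub^T\vech(\Hb\Hb^T)\bigr\}+c(y),
\]
where $Q$ is a polynomial of degree at most two that is free of $y$ and has no constant term. Since $H_j^2=H_j$, each monomial of degree one or two is a multiple of an entry of $\T(\Z)$. Thus $Q=\T^T\bar\etab$ for a fixed vector $\bar\etab$. For the same reason,
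\[
\taub^T\vech(\Hb\Hb^T)=(\Lb_q\taub)^T\Hb+(\J_q\taub)^T\J_q\vech(\Hb\Hb^T),
\]
so the expression in braces is $\mathbf a^T\T(\Z)$. Hence \eqref{expfam} holds with $\etab_y=\bar\etab+\mathbf a\f_y$, the term $c(y)$ being fixed by normalization, and $\E(\etab_Y)=\bar\etab$. The constant $1$ and the entries of $\T$ are linearly independent functions on $\real^p\times\{0,1\}^q$. So $\etab_y$ is unique, and it is the natural parameter of \citet{Mixed}.

\subsection*{Proof of Theorem~\ref{main}}

Define $\ub_y\in\real^d$ by $\etab_y-\E(\etab_Y)=\ala\ub_y$. Then $\ub_Y$ has mean zero and is not concentrated on a proper subspace, so
\begin{equation}\label{nondeg}
\mathbf c^T\ub_Y\ \text{is a.s.\ constant only if }\mathbf c=\mathbf 0 .
\end{equation}
Substituting for $\etab_y$ in \eqref{expfam} gives
\begin{equation}\label{fact}
f(\z\mid y)=g(\z)\,k(y)\,e^{\ub_y^T\R(\z)},
\end{equation}
with $g(\z)=h(\z)\exp(\T^T(\z)\E(\etab_Y))$ and $k(y)=\exp(\ub_y^T\ala^T\E(\T(\Z))-\psi(\etab_y))>0$. Put
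\[
\pi_{\vb}(y)=\frac{k(y)\,e^{\ub_y^T\vb}}{\E\bigl(k(Y)\,e^{\ub_Y^T\vb}\bigr)},
\qquad
\mb(\vb)=\int\ub_y\,\pi_{\vb}(y)\,dP_Y(y),
\]
for $\vb$ in the Borel set $\mathcal C\subset\real^d$ where both integrals converge absolutely. We have $\R\in\mathcal C$ a.s., because $(1+\|\ub_y\|)f(\z\mid y)$ has the finite integral $1+\E\|\ub_Y\|$ with respect to $P_Y\otimes\lambda$.

\medskip\noindent\emph{Sufficiency.}
By Bayes' formula and \eqref{fact}, the conditional density of $Y$ given $\Z$, with respect to $P_Y$, is $\pi_{\R}$. It depends on $\Z$ only through $\R$, so $\R$ is sufficient. Moreover, $\E(\ub_Y\mid\Z)=\mb(\R)$.

\medskip\noindent\emph{The map $\mb$ is one-to-one.}
For $\vb,\wb\in\mathcal C$, the function $\log\pi_{\vb}-\log\pi_{\wb}$ equals $(\vb-\wb)^T\ub_y$ plus a constant, and $\pi_{\vb}-\pi_{\wb}$ integrates to zero. Therefore
\[
(\vb-\wb)^T\bigl(\mb(\vb)-\mb(\wb)\bigr)=\int(\log\pi_{\vb}-\log\pi_{\wb})(\pi_{\vb}-\pi_{\wb})\,dP_Y .
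\]
The integrand is positive wherever $\pi_{\vb}\ne\pi_{\wb}$. So $\mb(\vb)=\mb(\wb)$ forces $\pi_{\vb}=\pi_{\wb}$ a.s. Then $(\vb-\wb)^T\ub_Y$ is a.s.\ constant, and $\vb=\wb$ by \eqref{nondeg}.

\medskip\noindent\emph{Minimality.}
If $\Sbf$ is sufficient, then
\begin{equation}\label{mean}
\mb(\R)=\E(\ub_Y\mid\Z)=\E(\ub_Y\mid\Sbf)\quad\text{a.s.}
\end{equation}
Since $\mb$ is one-to-one, $\R$ is a.s.\ the function \eqref{key} of $\Sbf$. This function can be taken measurable. Indeed, by \eqref{mean}, the conditional distribution\footnote{We use the standard fact that, for a random vector $\R$ and any random element $\Sbf$, there is a probability kernel $\nu_s$ such that $P((\Sbf,\R)\in D)=\E\,\nu_{\Sbf}\{\vb:(\Sbf,\vb)\in D\}$ for every product measurable set $D$ \citep[Thms~6.3, 6.4]{Kallenberg}.} of $\R$ given $\Sbf=s$ is, for almost every $s$, concentrated on $\{\vb\in\mathcal C:\mb(\vb)=\E(\ub_Y\mid\Sbf=s)\}$, which is a single point. Hence $\R$ equals a.s.\ the mean of that distribution, which is a measurable function of $\Sbf$. \qed

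\subsection*{Proof of Corollary~\ref{cor:opt}}

By the assumption on $\f_Y$, we have $\mathbf c^T\mathbf a\f_Y=0$ a.s.\ if and only if $\mathbf c^T\mathbf a=\mathbf 0$. So the span in Theorem~\ref{main} is $\spn(\mathbf a)$. Deleting the two zero blocks of $\mathbf a$, and the matching blocks of $\T$, leaves $\mathbf b$ and $\mathbf t$. \qed

\subsection*{Proof of Corollary~\ref{cor:mean}}

Statement (a) implies (b) by definition. By \eqref{Ta}, $\ub_Y$ is a linear function of $\f_Y$, so (b) implies \eqref{mean}. The proof of Theorem~\ref{main} derives (c) from \eqref{mean} alone. Under (c), the conditional density $\pi_{\R}$ of $Y$ given $\Z$ depends on $\Z$ only through $\Sbf$, which is (a). \qed

\subsection*{Proof of Corollary~\ref{cor:param}}

Define $\ub_y\in\real^d$ as before, now for every $y\in\mathcal Y$, so that \eqref{fact} holds for every $y$. The $\ub_y$ span $\real^d$ and their affine hull contains $\E(\ub_Y)=\mathbf 0$. That hull is therefore $\real^d$, and we can choose $y_0,\dots,y_d$ with $\ub_{y_0},\dots,\ub_{y_d}$ affinely independent.

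By \eqref{fact}, $L_y=dP_y/dP_{y_0}$ is a positive function of $\R$. If $\phi=P_{y_0}(B\mid\R)$, then for each $D\in\sigma(\R)$,
\[
\int_D\phi\,dP_y=\int_D\phi\,L_y\,dP_{y_0}=\int_{D\cap B}L_y\,dP_{y_0}=P_y(D\cap B).
\]
Thus $\R$ is a sufficient statistic.

Now let $\Sbf$ be any sufficient statistic. Keep $\ub_y$ and $\R$ fixed, and give $Y$ the uniform distribution on $\{y_0,\dots,y_d\}$. Then $Y$ and $\Z$ are independent given $\Sbf$, so $\Sbf$ is a sufficient reduction. The three steps in the proof of Theorem~\ref{main} use only \eqref{nondeg}, \eqref{fact} and the integrability of $\ub_Y$, all of which hold for this distribution. Hence $\R$ is a.s.\ a measurable function of $\Sbf$. The $P_y$ all have the same null sets, so the equality holds a.s.\ under each of them. \qed

\end{document}
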